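# One Point for Every Scale: The Price of Centering in Non-smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(c,\epsilon)$-stationarity criterion of Zhang and Cutkosky asks for a distribution, centered at the output, whose average gradient and variance are both small. The parameter $c$ weighs the variance. For any single $c$, momentum SGD meets the criterion with the optimal $O(c^{1/2}\epsilon^{-7/2})$ stochastic gradients. We ask whether one output can meet the corresponding guarantee for all larger $c$ as well. We show that this is polynomially harder: its complexity is $\Theta(c^{1/2}\epsilon^{-4})$. Two values of $c$ already conflict, since two requirements that each cost $O(\epsilon^{-7/2})$ can cost $\Theta(\epsilon^{-23/6})$ together. Both results follow from matching upper and lower bounds for geometric sequences of values of $c$. The gap is caused by the requirement that the distribution be centered.

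## 1 Introduction

For a Lipschitz objective that is neither smooth nor convex, a point with a small gradient cannot be found efficiently. The usual remedy is to average gradients near the output (Goldstein, 1977; Zhang et al., 2020). Cutkosky et al. (2023) obtained the optimal stochastic rate for this task through their online-to-non-convex conversion (O2NC). Zhang and Cutkosky (2024) then replaced the hard radius by a variance penalty:

$$\|\nabla F(x)\|_c=\inf_{y:\ \mathbb E y=x}\ \|\mathbb E\nabla F(y)\|+c\,\mathbb E\|y-x\|^2 .$$

They proved that randomly scaled momentum SGD makes this quantity $O(c^{1/7}N^{-2/7})$ after $N$ steps, and that this rate is optimal. The criterion has since been used to analyze Adam (Ahn and Cutkosky, 2024) and schedule-free SGD (Ahn et al., 2024).

Different values of $c$ carry different information. In the reductions of Zhang and Cutkosky, $c\approx\epsilon^{-1}$ yields the optimal rate for smooth objectives, while $c\approx1$ yields the optimal rate for second-order smooth objectives. The second reduction needs the *centering* condition $\mathbb Ey=x$. In their algorithm, both the momentum and the averaging window depend on $c$, so each value produces its own output. An exact stationary point, however, is good for every $c$. This raises our question:

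> Can one efficiently find a single point that attains the optimal guarantee for every $c$?

Existing results give no sign of an obstacle. Kornowski (2026) proved an $\Omega(c^{1/2}\epsilon^{-7/2})$ lower bound for zero-respecting algorithms that holds with exact gradients and without centering. Thus centering is free at a single scale. Searching over many radii is an established device for Goldstein's method (Davis and Jiang, 2022; Kong and Lewis, 2024). In smooth non-convex optimization, unknown problem parameters cost only logarithmic factors (Attia and Koren, 2024).

### 1.1 Our Contribution

We show that the answer is no, even if the algorithm knows every parameter, and we determine the cost up to constants.

For a ratio $R>1$, consider the requirements

$$\|\nabla F(x)\|_{R^{7l}c}\le R^l\epsilon,\qquad l=0,1,2,\dots$$

The exponent $7$ makes each requirement, taken alone, cost the same $O(c^{1/2}\epsilon^{-7/2})$. For a $G$-Lipschitz objective with initial gap $F^*$, and for $R$ between an absolute constant and $\sqrt{G/\epsilon}$, we prove that meeting all of them costs

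$$\Theta\!\left(\frac{F^*G^{5/2}c^{1/2}}{R\,\epsilon^{4}}\right).$$

The parameter range is stated in Section 4. Our contributions are the following.

- We prove the lower bound for all randomized algorithms. To our knowledge, it is the first lower bound for this criterion that uses centering, and the first to exceed the single-scale rate.
- We give a matching algorithm. It rests on a new O2NC step whose averaging distribution is centered exactly at the end of its path.
- We deduce that all scales together cost $\Theta(\epsilon^{-4})$, and that $k$ suitably spaced scales cost $\Theta(\epsilon^{-4+1/(4k-2)})$. Without centering, those $k$ scales cost only $O(\epsilon^{-7/2})$.

## 2 Preliminaries

**Notations.** Norms are Euclidean, and $\Pi_r$ is the projection onto the ball of radius $r$ about the origin. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Scalar operations and inequalities act on vectors coordinatewise.

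**Stochastic Optimization.** An algorithm starts at $x_0$ and adaptively queries stochastic gradients of $F(x)=\mathbb E_z f(x,z)$, with a fresh $z$ for each query. The *complexity* of a task is the least number of queries that achieves it with probability $9/10$, in every dimension, under the following assumption.

**Assumption 2.1.** $F$ is differentiable and $F(x_0)-\inf F\le F^*$. For all $x$, we have $\mathbb E\nabla f(x,z)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,z)\|^2\le G^2$.

In particular, $F$ is $G$-Lipschitz, so the fundamental theorem of calculus holds on every segment.

**Online Learning.** We need only the regret bound of online gradient descent (Zinkevich, 2003). If $\Delta_1=0$ and $\Delta_{t+1}=\Pi_\rho(\Delta_t-\eta v_t)$, then for all $\|u\|\le\rho$,

$$\sum_{t=1}^T\langle v_t,\Delta_t-u\rangle\le\frac{\rho^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|v_t\|^2. \tag{1}$$

### 2.1 Stationarity at Several Scales

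Following Zhang and Cutkosky (2024), $x$ is *$(c,\epsilon)$-stationary* if $\|\nabla F(x)\|_c\le\epsilon$. We call the random vector $y$ in the definition a *certificate*. The measure $\|\nabla F(x)\|_c$ is nondecreasing in $c$ and is at most $G$.

**Definition 2.2.** Let $c_l=R^{7l}c$ and $\epsilon_l=R^l\epsilon$. A point is *$(c,\epsilon,R)$-stationary* if it is $(c_l,\epsilon_l)$-stationary for every integer $l\ge0$. It is *uniformly $(c,\epsilon)$-stationary* if it is $(\lambda c,\lambda^{1/7}\epsilon)$-stationary for every real $\lambda\ge1$.

We call larger $l$ *finer*, since its certificates must be more concentrated. The next lemma says how far a point can move before it loses a certificate.

**Lemma 2.3.** *The map $x\mapsto\|\nabla F(x)\|_c$ is $2\sqrt{Gc}$-Lipschitz.*

A certificate may therefore spread over a distance $\sqrt{\epsilon/c}$, but it is only guaranteed to survive a displacement of order $\epsilon/\sqrt{Gc}$. The ratio of these two lengths is $\sqrt{G/\epsilon}$, which is the gap between the rates $\epsilon^{-7/2}$ and $\epsilon^{-4}$.

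### 2.2 Paper Organization

Section 3 gives the algorithm and its guarantee. Section 4 gives the lower bound and the resulting tight rates. The appendices contain the proofs.

## 3 Centered Online-to-non-convex Conversion

**Centering on the Path.** O2NC outputs an average of its iterates, and its analysis does not control the loss at that average. This becomes a problem when we want to continue from the average at a finer scale.

Algorithm 1 resolves this by feeding two gradients to one online learner. One is taken on the path, as in Cutkosky et al. (2023). The other is taken on a ray from the starting point, as in the anchoring scheme of Ahn et al. (2024). We choose the ray lengths so that the barycenter of all these segments is the end of the path. The use of extrapolation to center an average at the current iterate comes from implicit gradient transport (Arnold et al., 2019; Cutkosky and Mehta, 2020).

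> **Algorithm 1: Step$(\rho,T)$, started from the current point $x_0$**
>
> 1. Set $\Delta_1=0$, $\eta=\rho/(2G\sqrt T)$, and $\kappa_t=2+(2t-1)/T$.
> 2. For $t=1,\dots,T$:
>    - Draw $s_t\sim\mathrm{Unif}([0,1])$.
>    - Let $v_t$ be the sum of stochastic gradients at $x_{t-1}+s_t\Delta_t/T$ and at $x_0+s_t\kappa_t\Delta_t$.
>    - Set $x_t=x_{t-1}+\Delta_t/T$ and $\Delta_{t+1}=\Pi_\rho(\Delta_t-\eta v_t)$.
> 3. Move to a random point $x^+$. It equals the *center* $x_T$ with probability $1/2$, equals $x_0+\kappa_t\Delta_t$ with probability $1/(2T\kappa_t)$ for each $t$, and equals $x_0$ otherwise.

**Lemma 3.1.** *Each run of Algorithm 1 satisfies $\|x^+-x_0\|\le4\rho$ and determines a certificate $y$ with mean $x_T$ and $\|y-x_T\|\le5\rho$. Its average gradient $\bar v=\mathbb E_y\nabla F(y)$ satisfies*

$$\mathbb E F(x^+)\le F(x_0)-\rho\,\mathbb E\|\bar v\|+\frac{2\rho G}{\sqrt T}.$$

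**Nesting the Scales.** After a step at one scale, we take many short steps at the next. Their total displacement is small enough for Lemma 2.3 to preserve the coarser certificate. Let $L$ be the largest $l$ with $\epsilon_l\le G$, and set

$$n=\left\lceil \frac{R^2}{32}\right\rceil,\quad \rho_0=\frac{R\epsilon}{2^{16}\sqrt{Gc}},\quad \rho_{l+1}=\frac{2\rho_l}{nR},\quad T_l=\left\lceil\frac{10^4\,16^lG^2}{\epsilon_l^2}\right\rceil,\quad K=\left\lceil\frac{100F^*}{\rho_0\epsilon}\right\rceil .$$

The procedure Round$(l)$ calls Step$(\rho_l,T_l)$ once and then, if $l<L$, calls Round$(l+1)$ a total of $n$ times.

> **Algorithm 2: Nested Centered O2NC**
>
> 1. For $l=0,\dots,L$:
>    - Draw $i_l$ uniformly from $\{0,\dots,K-1\}$ if $l=0$, and from $\{0,\dots,n-1\}$ otherwise.
>    - Call Round$(l)$ a total of $i_l$ times.
>    - Call Step$(\rho_l,T_l)$, forcing it to move to its center.
> 2. Output the current point $\hat x$.

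### 3.1 Convergence Analysis

**Theorem 3.2.** *Under Assumption 2.1, let $2^{12}\le R\le\sqrt{G/\epsilon}$. With probability at least $9/10$, Algorithm 2 outputs a $(c,\epsilon,R)$-stationary point. Its number of queries is*

$$O\!\left(\frac{F^*G^{5/2}c^{1/2}}{R\,\epsilon^4}+\frac{G^2}{\epsilon^2}\right).$$

**Remark 3.3.** Suppose the condition $\mathbb Ey=x$ is dropped from the criterion, and only the first $k$ scales are required. With a different $\rho_0$, the same algorithm needs $O(64^kF^*G^2c^{1/2}\epsilon^{-7/2}+G^2\epsilon^{-2})$ queries. The proof is at the end of Appendix B.

## 4 Lower Bounds for Simultaneous Stationarity

Throughout this section we assume, for a sufficiently large absolute constant $C$, that

$$\frac G\epsilon\ge2^{38},\qquad 2^{12}\le R\le\sqrt{G/\epsilon},\qquad C\epsilon^2\le\frac{F^*\sqrt{Gc}}R\le G^2. \tag{2}$$

The last inequality keeps the hard function $G$-Lipschitz. Restrictions of this kind also appear in the lower bounds of Zhang and Cutkosky (2024) and Kornowski (2026). We have not optimized the constants.

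**Theorem 4.1.** *Assume (2). There is an integer $L\ge1$ such that*

$$2^{18}(2R)^L\le G/\epsilon\le R^2(R/32)^{4L}. \tag{3}$$

*For every such $L$, finding a point that is $(c_l,\epsilon_l)$-stationary for all $0\le l\le L$ has complexity $\Omega\big(F^*G^{5/2}c^{1/2}/(R\epsilon^4)\big)$.*

We describe the construction before drawing consequences.

**A Chain with Short Links.** We start from a chain function in the style of Carmon et al. (2020). Noise hides its next link, as in Arjevani et al. (2023). Each link has length about $R\epsilon/\sqrt{Gc}$, which is shorter than the spread $\sqrt{\epsilon/c}$ allowed to a certificate. The chain alone is therefore not hard, because a certificate can average over its links. Our task is to forbid this spreading.

**Detecting Spread.** A centered certificate that straddles a kink of a convex function $w$ has a positive Jensen gap $\mathbb Ew(y)-w(x)$. We add new variables and a penalty, which we call a *wall*, that converts this gap into a nonzero average gradient. The algorithm can evade the wall by placing $x$ far from it. The next finer scale rules this out, provided that its own certificate does not spread.

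**A Tower of Walls.** The force exerted by a wall is itself a convex function. A second, stiffer wall can therefore detect the spread of the finer certificate, and so on. We tune consecutive walls so that their Jensen gaps cancel exactly. At the finest scale, the variance penalty prevents spreading directly. An induction down the tower then confines the coarsest certificate.

### 4.1 Tight Rates

**Corollary 4.2.** *Under (2), the complexity of $(c,\epsilon,R)$-stationarity is $\Theta\big(F^*G^{5/2}c^{1/2}/(R\epsilon^4)\big)$. If (2) holds for $R=2^{12}$, the complexity of uniform $(c,\epsilon)$-stationarity is $\Theta(F^*G^{5/2}c^{1/2}\epsilon^{-4})$.*

*Proof.* The first claim combines Theorems 3.2 and 4.1. For the second, let $R=2^{12}$. A uniformly $(c,\epsilon)$-stationary point is $(c,\epsilon,R)$-stationary. Conversely, by monotonicity in $c$, a $(c,\epsilon/R,R)$-stationary point is uniformly $(c,\epsilon)$-stationary. ∎

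**Corollary 4.3.** *Let $F^*=G=c=1$, fix $k\ge2$, and put $R=32\epsilon^{-1/(4k-2)}$. As $\epsilon\to0$, the complexity of meeting the $k$ requirements $(c_l,\epsilon_l)$, $0\le l<k$, is $\Theta(\epsilon^{-4+1/(4k-2)})$.*

*Proof.* For small $\epsilon$, conditions (2) and (3) hold with $L=k-1$. Apply Theorems 3.2 and 4.1. ∎

The exponent is $23/6$ for two scales and $39/10$ for three. By Remark 3.3, it returns to $7/2$ if centering is dropped. Finally, no output that is independent of $c$ can have a guarantee of the form proved by Zhang and Cutkosky, which corresponds to $\alpha=2/7$ below.

**Corollary 4.4.** *Let $F^*=G=1$ and $\alpha>1/4$. For no constant $A$ is there a family of $N$-query algorithms whose outputs satisfy $\mathbb E\|\nabla F(\hat x)\|_c\le A(\sqrt c/N)^\alpha$ for all $c\ge1$, all $N$ and all instances.*

*Proof.* The measure is at most $1$, so we may assume $A\ge1$ and $\alpha<2/7$. Take $c=1$, $R=2^{12}$ and $\epsilon=A'N^{-\alpha}$. By Markov's inequality, some scale fails with probability at most $(A/A')\sum_lR^{(7\alpha/2-1)l}$. This is below $1/10$ for a large constant $A'$. Corollary 4.2 then gives $N=\Omega(N^{4\alpha})$, a contradiction. ∎

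## 5 Conclusion

Centering is free at one scale and has a polynomial price at several. For geometrically spaced scales we determined this price up to constants. It raises the complexity from $\epsilon^{-7/2}$ to $\epsilon^{-4}$ as the spacing becomes dense.

Two questions remain open. Our lower bound uses gradient noise, and we do not know whether it holds with exact gradients, as the single-scale bound does. We also do not know the complexity of an arbitrary finite list of requirements, such as two scales that are closer together than (3) permits.

## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199, 2024.
- K. Ahn, G. Magakyan, and A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. arXiv:2411.07061, 2024.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
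- S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.
- A. Attia and T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.
- S. Kong and A. S. Lewis. Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655, 2024.
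- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs in Section 2

### A.1 Proof of Lemma 2.3

Let $y$ have mean $x+b$ with $b\ne0$, and let $p=\|b\|\sqrt{c/G}$. Define $y'=y$ with probability $1/(1+p)$, and $y'=x-b/p$ otherwise. Then $\mathbb Ey'=x$, and

$$\|\mathbb E\nabla F(y')\|\le\|\mathbb E\nabla F(y)\|+pG,\qquad \mathbb E\|y'-x\|^2=\frac{\mathbb E\|y-x-b\|^2}{1+p}+\frac{\|b\|^2}p .$$

Since $pG+c\|b\|^2/p=2\sqrt{Gc}\,\|b\|$, taking the infimum over $y$ gives
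$\|\nabla F(x)\|_c\le\|\nabla F(x+b)\|_c+2\sqrt{Gc}\,\|b\|$. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3.1

Choose one of the $2T$ segments $[x_{t-1},x_t]$ and $[x_0,x_0+\kappa_t\Delta_t]$ uniformly, and let $y$ be uniform on it. The distance bounds follow from $\|\Delta_t\|\le\rho$ and $2\le\kappa_t\le4$. Collecting the coefficient of each $\Delta_t$ gives

$$\mathbb E_y\,y-x_0=\frac1{2T}\sum_{t=1}^T\left(\frac{T-t+1/2}T+\frac{\kappa_t}2\right)\Delta_t=\frac1T\sum_{t=1}^T\Delta_t=x_T-x_0 .$$

Let $m_t$ be the mean of $v_t$ given the first $t-1$ iterations, so that $\bar v=\frac1{2T}\sum_tm_t$. Integrating along the segments,

$$\frac1{2T}\sum_t\langle m_t,\Delta_t\rangle=\frac{F(x_T)-F(x_0)}2+\sum_t\frac{F(x_0+\kappa_t\Delta_t)-F(x_0)}{2T\kappa_t}.$$

Hence $\mathbb EF(x^+)-F(x_0)=\frac1{2T}\mathbb E\sum_t\langle v_t,\Delta_t\rangle$.

Apply (1) with $u=-\rho\bar v/\|\bar v\|$, or with $u=0$ if $\bar v=0$. Since $\mathbb E\|v_t\|^2\le4G^2$, the expected regret is at most $2\rho G\sqrt T$. The martingale differences $v_t-m_t$ are orthogonal, so

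$$\mathbb E\sum_t\langle v_t,u\rangle\le-2T\rho\,\mathbb E\|\bar v\|+\rho\,\mathbb E\Big\|\sum_t(v_t-m_t)\Big\|\le-2T\rho\,\mathbb E\|\bar v\|+2\rho G\sqrt T .$$

Adding the two bounds and dividing by $2T$ proves the lemma. ∎

### B.2 Proof of Theorem 3.2

**Average gradients.** Consider a reference run made of $K$ calls to Round$(0)$. It has $Kn^l$ steps of level $l$, indexed by tuples $(i_0,\dots,i_l)$. Let $e_l$ be the average of $\mathbb E\|\bar v\|$ over these steps. Summing Lemma 3.1 over the run gives

$$\sum_lKn^l\rho_le_l\le F^*+\sum_lKn^l\rho_l\frac{2G}{\sqrt{T_l}} .$$

We have $n^l\rho_l=2^l\rho_0\epsilon/\epsilon_l$. Dividing by $K\rho_0\epsilon$ yields

$$\sum_l\frac{2^le_l}{\epsilon_l}\le\frac1{100}+\sum_l\frac{2}{100\cdot2^l}\le\frac1{20}.$$

Algorithm 2 is distributed as the reference run stopped after a uniformly chosen step $(i_0,\dots,i_L)$, conditioned on the steps $(i_0),(i_0,i_1),\dots,(i_0,\dots,i_L)$ all moving to their centers. Each such move is decided by an independent fair coin.

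Let $\bar v_l$ be the average gradient of the forced step of level $l$. It depends on only the first $l$ of these coins, so conditioning gives $\mathbb E\|\bar v_l\|\le2^le_l$. By Markov's inequality, with probability at least $9/10$,

$$\|\bar v_l\|\le\epsilon_l/2\quad\text{for all }l\le L. \tag{4}$$

**Displacement.** After the forced step of level $l$, there are at most $n^{m-l}$ steps of each level $m>l$. So the distance from its center to $\hat x$ is at most

$$\sum_{m>l}4n^{m-l}\rho_m\le4\rho_l\sum_{i\ge1}(2/R)^i\le9\rho_l/R .$$

Lemmas 2.3 and 3.1 give

$$\|\nabla F(\hat x)\|_{c_l}\le\|\bar v_l\|+25c_l\rho_l^2+18\sqrt{Gc_l}\,\rho_l/R .$$

Since $\rho_l\le(64/R^3)^l\rho_0$ and $\sqrt R\ge64$, the last term is at most $18\cdot2^{-16}\epsilon_l$. For $l\le L$ we also have $G/\epsilon\ge R^{\max(2,l)}\ge R^2\,2^{12(l-2)}$, so

$$c_l\rho_l^2\le2^{-32}\,\epsilon_l\cdot\frac{2^{12l}R^2\epsilon}G\le2^{-8}\epsilon_l .$$

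Thus (4) implies $\|\nabla F(\hat x)\|_{c_l}\le\epsilon_l$ for all $l\le L$. For $l>L$ the requirement holds because $\epsilon_l>G$.

**Cost.** The number of queries is at most $2K\sum_ln^lT_l$. Since $16n/R^2<0.6$, this is $O(KG^2/\epsilon^2)$, as claimed. ∎

**Proof of Remark 3.3.** Replace $L$ by $\min(L,k-1)$, and take $\rho_0=64^{-k}\sqrt{\epsilon/c}/10$. The derivation of (4) and the cost bound $O(KG^2/\epsilon^2)$ are unchanged. Now $\rho_l\le\sqrt{\epsilon_l/c_l}/10$, and the level-$l$ certificate lies within $6\rho_l$ of $\hat x$. Its penalty $c_l\mathbb E\|y-\hat x\|^2$ is therefore at most $0.36\,\epsilon_l$. ∎

## C Proof of Theorem 4.1

### C.1 The Hard Function

We work in normalized units and rescale in Section C.4. Fix $R\ge2^{12}$, integers $L,T\ge1$, and a number $g$ such that

$$100(2R)^L\le g\le R^2(R/32)^{4L},\qquad g\ge R^2/2600,\qquad T\le(g/64)^2 . \tag{5}$$

Set

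$$a=\frac1{32R},\qquad h_l=a^{-2l},\qquad G_l=2^{-l}g,\qquad C_0=10^{11},\qquad\gamma_l=\frac{C_0R^{7l}}{a^2g}.$$

These choices give

$$\gamma_L\ge\frac{h_L^2}{R^L},\qquad\gamma_l\ge\frac{17a\,h_{l+1}^2}{G_{l+1}}\ \ (l\ge1),\qquad C_0a^2g\ge10^4. \tag{6}$$

The first and third inequalities follow from (5). The second is equivalent to $C_0R^{3l-1}\ge1088\cdot2^{21l}$, which holds since $R^{3l-1}\ge2^{24l}$.

The variable is $x=(x^0,\dots,x^L)\in(\mathbb R^d)^{L+1}$, where $d=TB$ and $B$ is chosen in Section C.3. Split $\{1,\dots,d\}$ into $T$ blocks of size $B$, and let $j_i$ be a hidden index in block $i$.

**The chain.** For $t\in\mathbb R$ and $s\in\mathbb R^d$, define

$$\Psi(t)=\min\{(t-1)_+,1\},\qquad\Xi(t)=\min\{(t+1)_+,4\},$$

$$\chi(s)=\min\Big\{1,\Big(4-\tfrac4g\big\|\min(s_+,\tfrac1{16})\big\|\Big)_+\Big\}.$$

With the convention $\Psi(s_{j_0})=1$, let

$$U_0(s)=-\sum_{i=1}^T\Psi(s_{j_{i-1}})\Xi(s_{j_i}),\qquad \phi_i(s)=-\chi(s)\Psi(s_{j_{i-1}})\Xi(s_{j_i}),\qquad U=\sum_i\phi_i=\chi U_0 .$$

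The partial derivatives of $U_0$ lie in $[-5,0]$, and $-4T\le U_0\le0$. Since $\chi$ is $4/g$-Lipschitz, each $\phi_i$ is $5$-Lipschitz. The Lipschitz constant of $U$ is at most $5\sqrt T+16T/g\le g/12$.

**The tower.** Put $w^0=(x^0-2)_+$. For $1\le l\le L$, put

$$u^l=x^l+a(w^{l-1}-2x^{l-1}),\qquad w^l=\max(u^l,-R^l/h_l).$$

These maps act separately on each coordinate $j$, and $u^m$ does not depend on $x^l$ for $l>m$. Almost everywhere,

$$\frac{\partial u_j^l}{\partial x_j^l}=1,\qquad\frac{\partial u_j^{l+1}}{\partial x_j^l}\in[-2a,-a],\qquad\frac{\partial u_j^m}{\partial x_j^l}\in[-2a^{m-l},0]\quad(m>l). \tag{7}$$

In particular, each $u^l$ is $2$-Lipschitz in $x$. Since $a^2h_{l+1}=h_l$, we have the key cancellation

$$h_lw^l-ah_{l+1}u^{l+1}=-ah_{l+1}(x^{l+1}-2ax^l),\quad\text{which is linear in }x. \tag{8}$$

**The walls.** Let $\Theta_l=\{\theta\in\mathbb R^d:\|\theta_+\|\le G_l,\ \|\theta_-\|\le G_l\}$. Define

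$$W_0=\max_{\theta\in\Theta_0,\ \theta\le1/16}\Big\{\langle\theta,x^0\rangle-\tfrac12\|\theta_+\|^2-\tfrac a4\|\theta_-\|^2\Big\},$$

$$W_l=\max_{\theta\in\Theta_l,\ \theta\ge-R^l}\Big\{\langle\theta,u^l\rangle-\frac{\|\theta\|^2}{2h_l}\Big\}\qquad(1\le l\le L).$$

Let $\theta^l(x)$ be the unique maximizer. It is the gradient of $W_l$ with respect to $u^l$, or with respect to $x^0$ when $l=0$. Without the constraint $\theta\in\Theta_l$, the maximizers would be

$$\bar\theta^0=\min(x^0_+,\tfrac1{16})-\tfrac2a\,x^0_-,\qquad\bar\theta^l=h_lw^l\quad(l\ge1).$$

Finally, define the overflow of the first wall:

$$q=u^1_+-\Pi_{G_1/h_1}(u^1_+).$$

As a function of $u^1$, it is nonnegative, $1$-Lipschitz and coordinatewise nondecreasing. We use three facts.

- **(W1)** We have $\|\theta^l\|\le\sqrt2G_l$ for all $l$, and $\theta^l\ge-R^l$ for $l\ge1$. Both $\theta^l$ and $\bar\theta^l$ are $2h_l$-Lipschitz in $x$ for $l\ge1$, and $2/a$-Lipschitz for $l=0$.
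- **(W2)** If $\theta^l$ or $\bar\theta^l$ has norm less than $G_l$, then $\theta^l=\bar\theta^l$.
- **(W3)** We have $\theta^1_+=\Pi_{G_1}(h_1u^1_+)$ and $\theta^1\ge h_1(u^1-q)$.

The Lipschitz bounds in (W1) follow from strong concavity. Fact (W2) holds because inactive constraints can be removed from a concave program. For (W3), each $\theta^1_j$ lies between $0$ and $h_1u^1_j$, since moving it into this interval preserves feasibility and improves the objective. The problem therefore splits between the positive and negative coordinates of $u^1$, and its positive part is a projection onto a ball.

**The far wall.** The last term compensates for the overflow $q$. For $s\in\mathbb R^d$ and $q\ge0$, let

$$V(s,q)=\min_{0\le\mu\le1}\Lambda(\mu),\qquad\Lambda(\mu)=\max_{\theta\ge0,\ \|\theta\|\le2g}\Big\{\langle\theta,q-\mu s\rangle+\frac{a\mu}2\big(g^2-\|\theta\|^2\big)\Big\}.$$

Then $V\ge0$ and $V(s,0)=0$. Also, $V$ is nonincreasing in $s$, nondecreasing in $q$, and $2g$-Lipschitz in each argument. Write $\tilde V(x)=V(x^0,q(x))$. This function is $6g$-Lipschitz, is nondecreasing in $x^1$, and does not depend on $x^2,\dots,x^L$.

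**Lemma C.1.** *Suppose $\tilde V$ is differentiable at $x$, $\|x^0_-\|\le ag/2$, and $\|q\|<ag/4$. Then*

$$\partial_{x^0_j}\tilde V(x)\le-\frac{q_j}a+\frac{4\|q\|\,(x^0_j)_+}{a^2g}.$$

*Proof.* By (7), increasing $x^0_j$ can only decrease $q$. It suffices to bound the upper right derivative of $V$ in $s_j$ at $s=x^0$, with $q$ held fixed. For $q=0$ this derivative is zero, so assume $q\ne0$.

Let $\mu$ minimize $\Lambda$. Then $a\mu g^2/2\le\Lambda(\mu)\le\Lambda(0)=2g\|q\|$, so $\mu\le4\|q\|/(ag)<1$. The maximizer $\theta$ at $\mu$ is unique. By Danskin's theorem and the minimality of $\mu$,

$$0\le\Lambda'(\mu^+)=-\langle\theta,s\rangle+\tfrac a2(g^2-\|\theta\|^2).$$

If $\|\theta\|=2g$, the right side is at most $ag^2-\frac32ag^2<0$. Hence $\|\theta\|<2g$. This forces $\mu>0$ and $a\mu\theta_j=(q_j-\mu s_j)_+$. Holding $\mu$ fixed, the upper right derivative of $V$ in $s_j$ is at most

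$$-\mu\theta_j\le-q_j/a+\mu(s_j)_+/a .$$

The bound on $\mu$ completes the proof. ∎

The hard function is

$$\Phi(x)=U(x^0)+\sum_{l=0}^LW_l+\tilde V(x).$$

Adding the Lipschitz constants shows that $\Phi$ is $11g$-Lipschitz. All walls are nonnegative and vanish at the origin, so $\Phi(0)\le0$ and $\Phi\ge-4T$. Only $U$ depends on the hidden indices.

### C.2 Simultaneous Stationarity Forces Progress

Say that $x$ *passes level $l$* if some random vector $y$, with a density and with mean $x$, satisfies

$$\|\mathbb E\nabla\Phi(y)\|+\gamma_l\,\mathbb E\|y-x\|^2\le R^l/100. \tag{9}$$

**Lemma C.2.** *If $x$ passes levels $0,\dots,L$, then $\chi(x^0)=1$ and $x^0_{j_i}\ge2$ for all $1\le i\le T$.*

*Proof.* By (7) and (W1), almost everywhere,

$$\nabla_{x^l}\Phi=\mathbb 1_{l=0}\nabla U+\theta^l+\nabla_{x^l}\tilde V+b^l,\qquad\|b^l\|\le2aG_l,\qquad b^L=0, \tag{10}$$

where $b^l_j=\sum_{m>l}\theta^m_j\,\partial u^m_j/\partial x^l_j$. Since $\theta^m\ge-R^m$ and $aR=1/32$, for $l<L$ we also have

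$$b^l\le-a\theta^{l+1}+aR^{l+1}+\sum_{m\ge l+2}2a^{m-l}R^m\le-a\theta^{l+1}+R^l/16. \tag{11}$$

In each step below, $y$ is the certificate for the level under discussion and $D=\|y-x\|$.

**Step 1: the finest level.** By (6) and (9), $\mathbb ED^2\le R^{2L}/(100h_L^2)$. Hence (W1) gives

$$\|\mathbb E\theta^l(y)-\theta^l(x)\|\le R^L/5\quad\text{for every }l .$$

Note also that $R^L\le G_L/100$ by (5).

Take expectations in (10) with $l=1$. Since $\nabla_{x^1}\tilde V\ge0$, we obtain $\|\theta^1(x)_+\|\le0.21R^L+2aG_1\le G_1/4$. By (W3),

$$\|u^1(x)_+\|\le G_1/(4h_1). \tag{12}$$

So $q$ and $\tilde V$ vanish within distance $3G_1/(8h_1)$ of $x$. Since $\tilde V$ is $6g$-Lipschitz, almost every point $y'$ satisfies

$$\|\nabla\tilde V(y')\|\le171\,h_1^2\,\|y'-x\|^2/g. \tag{13}$$

In particular, $\mathbb E\|\nabla\tilde V(y)\|\le1.71R^{2L}/g\le R^L/100$. Taking expectations in (10) for each $l$ now gives

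$$\|\theta^l(x)\|\le0.22R^L+2aG_l+\mathbb 1_{l=0}\,g/12\le G_l/4,\qquad\|\theta^L(x)\|\le0.22R^L .$$

By (W2), $\theta^l(x)=\bar\theta^l(x)$ for all $l$. In particular, $\chi(x^0)=1$, $\|x^0_-\|\le ag/8$, and $h_Lu^L(x)>-R^L$.

We record one more consequence. For $m\ge1$, (W1) and (W2) show that $\theta^m=\bar\theta^m$ within distance $G_m/(4h_m)$ of $x$. Their difference is $4h_m$-Lipschitz, so every $y'$ satisfies

$$\|\theta^m(y')-h_mw^m(y')\|\le16h_m^2\,\|y'-x\|^2/G_m. \tag{14}$$

**Step 2: down the tower.** We show that $h_lu^l(x)>-R^l$ for all $1\le l\le L$. The case $l=L$ is proved. Suppose the claim holds for $l+1$, where $1\le l<L$.

Combine (10), (11), (13), (14) and $w^{l+1}\ge u^{l+1}$. Almost surely,

$$\nabla_{x^l}\Phi(y)\le h_lw^l(y)-ah_{l+1}u^{l+1}(y)+\frac{R^l}{16}+\left(\frac{16h_l^2}{G_l}+\frac{16ah_{l+1}^2}{G_{l+1}}+\frac{171h_1^2}g\right)D^2 .$$

The coefficient of $D^2$ is at most $17ah_{l+1}^2/G_{l+1}\le\gamma_l$. By (8) and $\mathbb Ey=x$, the first two terms together have expectation equal to their value at $x$. Thus (9) gives

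$$h_lw^l(x)\ge ah_{l+1}u^{l+1}(x)-\frac{R^l}{16}-\frac{R^l}{100}\ge-R^l\Big(\frac1{32}+\frac1{16}+\frac1{100}\Big)>-R^l .$$

Hence $u^l(x)=w^l(x)$, and the claim follows. At $l=1$ it yields

$$u^1(x)/a\ge-1/32. \tag{15}$$

**Step 3: the coarsest level.** Write $s=y^0$, and define

$$p_j(s)=-\partial_jU_0(s)+\min\{1,(s_j)_-\}\in[0,6].$$

First suppose $D<ag/16$. Then $\|\bar\theta^0(y)\|\le3g/8$, so $\theta^0(y)=\bar\theta^0(y)$ and $\chi=1$ near $s$. Also $\|s_-\|\le ag/2$ and $\|q(y)\|\le2D<ag/4$, so Lemma C.1 applies. By (W3) and $ah_1=1/a$, we have $a\theta^1+q/a\ge u^1/a$. Together with (10) and (11), this gives

$$\partial_{x^0_j}\Phi(y)\le-p_j(s)-\frac{u^1_j(y)}a+\frac18+\frac{8D(s_j)_+}{a^2g}. \tag{16}$$

Now suppose $D\ge ag/16$. By (12) and $\|\nabla\Phi\|\le11g$, the left side of (16) exceeds the right by at most

$$12g+2D/a\le3104D^2/(a^2g).$$

Using $(s_j)_+\le(x^0_j)_++D$, we conclude that in both cases, almost surely,

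$$\partial_{x^0_j}\Phi(y)\le-p_j(s)-\frac{u^1_j(y)}a+\frac18+\frac{8D(x^0_j)_+}{a^2g}+\gamma_0D^2. \tag{17}$$

Let $J_j=\mathbb E(s_j-2)_+-(x^0_j-2)_+\ge0$ be the Jensen gap. By (8) with $l=0$, and by (15),

$$\mathbb Eu^1_j(y)/a=u^1_j(x)/a+J_j\ge J_j-1/32 .$$

Put $\tau=a\sqrt g$. Then $\mathbb ED^2\le\tau^2/(100C_0)$ by (9), and $\sqrt{C_0}\,\tau\ge100$ by (6). Taking expectations in (17) gives, whenever $x^0_j\le2+\tau$,

$$\mathbb Ep_j(s)+J_j\le\frac1{100}+\frac1{32}+\frac18+\frac{2+\tau}{\sqrt{C_0}\,\tau}\le\frac15. \tag{18}$$

We claim that $\mathbb E\Psi(s_j)\ge4/5$ whenever $x^0_j\ge2$.

- If $x^0_j\le2+\tau$, then $\mathbb E[1-\Psi(s_j)]\le\mathbb E(2-s_j)_+=J_j\le1/5$.
- If $x^0_j>2+\tau$, then $\mathbb P(s_j<2)\le\mathbb ED^2/\tau^2\le1/5$.

Finally, suppose some index has $x^0_{j_i}<2$, and take the first such $i$. Almost surely,

$$p_{j_i}(s)\ge\Psi(s_{j_{i-1}})\,\mathbb 1\{s_{j_i}<3\}\ge\Psi(s_{j_{i-1}})-(s_{j_i}-2)_+ .$$

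Taking expectations gives $\mathbb Ep_{j_i}(s)+J_{j_i}\ge4/5$, which contradicts (18). ∎

### C.3 Progress Is Slow

This part adapts the probabilistic zero-chain argument of Arjevani et al. (2023). Let

$$\omega_i(s)=\min_{m\ge i}\min\{1,(2-2s_{j_m})_+\}.$$

At any $s$, at most one product $\omega_i\phi_i$ is nonzero. Indeed, $\phi_{i'}\ne0$ forces $\omega_i=0$ for all $i<i'$. Each product is nonpositive and $13$-Lipschitz, so their sum equals their minimum and is $13$-Lipschitz.

For $\zeta\sim\mathrm{Bernoulli}(p)$ with $p=4/g^2$, define

$$\hat\Phi(x,\zeta)=\Phi(x)+\Big(\frac\zeta p-1\Big)\sum_i\omega_i(x^0)\phi_i(x^0).$$

Let $\xi$ have a smooth symmetric density supported in a small ball. A query $x$ is answered by $\nabla\hat\Phi(x+\xi,\zeta)$, with fresh independent $\xi$ and $\zeta$. This gradient exists almost surely and is unbiased for the gradient of the smooth function $\mathbb E\Phi(x+\xi)$. Its second moment is at most $121g^2+169/p\le(13g)^2$.

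**Lemma C.3.** *Let $N\le Tg^2/80$ and $B\ge5120g^2(N+1)$. Draw the $j_i$ independently and uniformly from their blocks. The output of any $N$-query algorithm passes levels $0,\dots,L$ with probability at most $1/10$.*

*Proof.* Let $P(x)$ be the largest $i$ with $x^0_{j_i}\ge1/2$, or $0$ if there is none. Near $x$, we have $\omega_i=1$ for $i>P$ and $\phi_i=0$ for $i>P+1$. So, near $x$,

$$\hat\Phi=(\Phi-U)+\sum_{i\le P}\Big(1+\big(\tfrac\zeta p-1\big)\omega_i\Big)\phi_i+\frac\zeta p\,\phi_{P+1}, \tag{19}$$

where $\phi_{T+1}=0$ and each $\omega_i$ can be computed from the indices $j_m$ with $m\le P$. If $\chi(x^0)=0$, every $\phi_i$ and every $\omega_i\phi_i$ attains its maximum at $x$. Their gradients then vanish whenever they exist.

Let $Z_t=\min\{T,\zeta_1+\dots+\zeta_t\}$. Consider the $N$ perturbed query points, followed by the output as point $N+1$. Call point $t$ *lucky* if it has $\chi>0$ and $P>Z_{t-1}$.

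Define a simulated run that answers query $t$ by (19), computing $P$ from $j_1,\dots,j_{Z_{t-1}}$ only. It agrees with the true run up to the first lucky point. Condition on the algorithm's randomness and on all $\xi_t$ and $\zeta_t$. By induction, point $t$ of the simulated run is a function of $j_1,\dots,j_{Z_{t-1}}$, so it is independent of the other hidden indices.

A point with $\chi>0$ has fewer than $256g^2$ coordinates of $x^0$ that are at least $1/2$. Each simulated point is therefore lucky with probability at most $256g^2/B$. Hence some point is lucky with probability at most $1/20$.

If no point is lucky and the output passes all levels, Lemma C.2 forces $Z_N=T$. By Markov's inequality, this has probability at most $Np/T\le1/20$. ∎

### C.4 Rescaling

We first check that (3) has a solution. By (2), $G/\epsilon\ge2^{19}R$, so the largest $L$ with $2^{18}(2R)^L\le G/\epsilon$ is at least $1$. For this $L$, since $R\ge2^{12}$,

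$$G/\epsilon<2^{18}(2R)^{L+1}\le R^2(R/32)^{4L}.$$

Now fix any $L$ satisfying (3), and set

$$\beta=200\epsilon,\qquad g=\frac G{13\beta},\qquad\rho=\sqrt{\frac{\beta\gamma_0}c}=\frac{32\sqrt{13C_0}\,R\beta}{\sqrt{Gc}},\qquad T=\left\lfloor\frac{F^*}{5\beta\rho}\right\rfloor .$$

The bounds on $F^*\sqrt{Gc}/R$ in (2) give $1\le T\le(g/64)^2$. The other conditions in (5) follow from (3) and $R^2\le G/\epsilon$. Define

$$f(x,(\xi,\zeta))=\beta\rho\,\hat\Phi(x/\rho+\xi,\zeta),\qquad F(x)=\beta\rho\,\mathbb E\,\Phi(x/\rho+\xi),\qquad x_0=0 .$$

Choose the support of $\xi$ so small that $11g\|\xi\|\le1$ and $\gamma_l\|\xi\|^2\le R^l/400$ for all $l\le L$. Then $F(0)-\inf F\le\beta\rho(4T+1)\le F^*$. The stochastic gradients have second moment at most $(13g\beta)^2=G^2$, so Assumption 2.1 holds.

Suppose $x$ is $(c_l,\epsilon_l)$-stationary for $F$, and take a certificate $y$ of value at most $1.5\epsilon_l$. With $\xi$ independent of $y$, the vector $y/\rho+\xi$ has a density and has mean $x/\rho$. Since $c_l\rho^2/\beta=\gamma_l$, its value in (9) is at most

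$$1.5R^l/200+R^l/400=R^l/100 .$$

Thus $x/\rho$ passes level $l$.

By Lemma C.3, every algorithm using at most $Tg^2/80$ queries succeeds with probability at most $1/10$ for some choice of the hidden indices. Finally,

$$Tg^2=\Omega\!\left(\frac{F^*\sqrt{Gc}}{R\epsilon^2}\cdot\frac{G^2}{\epsilon^2}\right)=\Omega\!\left(\frac{F^*G^{5/2}c^{1/2}}{R\,\epsilon^4}\right).\qquad∎$$
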